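\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}[Theorem]{Corollary}

\makeatletter
\def\@biblabel#1{#1.}
\makeatother

\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\q}{{\bf q}}
\newcommand{\e}{{\bf e}}
\newcommand{\p}{{\bf p}}
\newcommand{\w}{{\bf w}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\0}{{\bf 0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Locally Semi-positive Tensors and the Tensor Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
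\maketitle

\begin{abstract}
\noindent
A real tensor $\A$ of order $m$ is semi-positive exactly when the tensor
complementarity problem
$$\x\geq\0,\quad \q+\A\x^{m-1}\geq\0,\quad \x^\top(\q+\A\x^{m-1})=0$$
has only the zero solution for each $\q>\0$. We ask how far from semi-positive a
tensor with entries in $[-1,1]$ can be if all its principal sub-tensors of
dimension at most $k$ are semi-positive. For every fixed $m\geq3$, we prove that
the worst entrywise distance, over all dimensions, is $\Theta(k^{-1/2})$. For
symmetric tensors it is $\Theta(k^{-1})$. It follows that semi-positivity in
dimension $n$ can be tested to accuracy $\varepsilon$ in time
$(n/\varepsilon)^{O(\varepsilon^{-2})}$. Under the randomized exponential time
hypothesis, no algorithm can lower the exponent $2$.
\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} Tensor complementarity, semi-positive,
copositive, principal sub-tensor, discrepancy, approximation scheme.
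\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):}\hspace{2mm}
90C33, 15A69, 15B48, 68Q17.
\end{abstract}

\section{Introduction}

Many matrix classes in complementarity theory can be described through their
principal submatrices. For a real $n\times n$ matrix $A$ and $\q\in\mathbb{R}^n$,
the linear complementarity problem asks for a vector $\z$ with
$$\z\geq\0,\quad \q+A\z\geq\0,\quad \z^\top(\q+A\z)=0.$$
Zero is its only solution for every $\q>\0$ precisely when $A$ is semi-monotone,
and this property passes to all principal submatrices; see Cottle, Pang and Stone
\cite{CPS}. V\"aliaho \cite{V86} studied matrices whose principal submatrices of a
given size are copositive. Tsatsomeros and Wendler \cite{TW} and Chauhan and Dubey
\cite{CD} studied sign patterns and inverses of matrices whose principal
submatrices are semi-monotone up to a given size. Blekherman, Dey, Molinaro and
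Sun \cite{BDMS} estimated the distance to the positive semi-definite cone of a
matrix whose $k\times k$ principal submatrices are positive semi-definite.

For a real tensor $\A$ of order $m$ and dimension $n$, the tensor complementarity
problem TCP $(\q,\A)$ asks for a vector $\x$ with
$$\x\geq\0,\quad \q+\A\x^{m-1}\geq\0,\quad \x^\top(\q+\A\x^{m-1})=0.$$
Song and Qi \cite{SQ} proved that its solution is unique for every $\q>\0$ if and
only if $\A$ is semi-positive. They gave a criterion for this which runs over all
$2^n-1$ principal sub-tensors, and they showed that for symmetric tensors the
property coincides with copositivity.

In this paper, we ask what their criterion proves when it is stopped at dimension
$k$, and whether symmetry changes the answer. We have not found this question in
the literature. Consider all tensors of order $m$, of any dimension, with entries
in $[-1,1]$, whose principal sub-tensors of dimension at most $k$ are
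semi-positive. Let $\rho_m(k)$ be the supremum of their entrywise distances to the
semi-positive tensors, and let $\sigma_m(k)$ be the supremum over the symmetric
ones. We will show that, with an absolute constant $c>0$,
\begin{equation}\label{eq:main}
\frac{c}{\sqrt k}\leq\rho_m(k)\leq\frac{7000(m-1)^2}{\sqrt k}\quad(m\geq3),
\qquad \sigma_m(k)\sim\frac{m(m-1)}{2k}\quad(k\to\infty).
\end{equation}
So accuracy $\varepsilon$ requires sub-tensors of dimension about $1/\varepsilon$
with symmetry and about $1/\varepsilon^2$ without it, however large $n$ is. Under
a standard complexity hypothesis, the same gap holds for all algorithms.

The symmetric estimate is an application of the grid approximation on the simplex
due to Bomze and de Klerk \cite{BK}, Nesterov \cite{N03} and de Klerk, Laurent and
Parrilo \cite{KLP}. We include it for comparison. Without symmetry, one form is
replaced by a system of $n$ polynomial inequalities. For such systems, the sampling
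theorem of Deligkas, Fearnley, Melissourgos and Spirakis \cite{DFMS} gives
approximate solutions with a support bound that grows like $\log n$, and a
quasi-polynomial algorithm. Our upper bound is of the type of Spencer's theorem
\cite{S85}. Its proof adapts to polynomial rows the barrier arguments of Bansal,
Laddha and Vempala \cite{BLV} and Pesenti and Vladu \cite{PV}.

A square-root loss was also found recently in Alon's problem on the minimum
out-degree of subdigraphs \cite{CW,D26}. That problem has linear rows, equal
weights and one prescribed support size. The lower bound in (\ref{eq:main}), which
is the main new step here, has to exclude all weights on all smaller supports at
once. It needs $m\geq3$. For matrices we obtain only
$1/(k-1)\leq\rho_2(k)\leq7000/\sqrt k$ for $k\geq2$, and we leave the order of
$\rho_2(k)$ open.

In Section 2, we define locally semi-positive tensors, compute the distance to the
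semi-positive tensors and prepare a family of test vectors.

In Section 3, we prove the two bounds on $\rho_m(k)$ and determine $\sigma_m(k)$
exactly. We then treat the complexity of the approximate test and give an
application to the TCP $(\q,\A)$.

\section{Preliminaries}

We write $I_n=\{1,\dots,n\}$ and $\e=(1,\dots,1)^\top$, and we let
$\Delta_n=\{\x\geq\0:\e^\top\x=1\}$ and $\supp\x=\{i:x_i\neq0\}$. Vectors carry the
Euclidean norm, and $\langle\cdot,\cdot\rangle$ is the Hermitian inner product. The
real tensors $\A=(a_{i_1\cdots i_m})$ of order $m\geq2$ and dimension $n$ form the
space $T_{m,n}$, with the norm $\|\A\|=\max|a_{i_1\cdots i_m}|$. The tensor with all
entries equal to $1$ is $\J$. As usual,
$$(\A\x^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
\qquad \A\x^m=\x^\top\A\x^{m-1}.$$
A principal sub-tensor is obtained by restricting all indices to one nonempty
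subset of $I_n$.

\begin{Definition}
A tensor $\A\in T_{m,n}$ is called
\begin{itemize}
\item[(i)] {\bf semi-positive} ({\bf strictly semi-positive}) if every nonzero
$\x\geq\0$ has an index $i\in\supp\x$ with $(\A\x^{m-1})_i\geq0$ ($>0$);
\item[(ii)] {\bf copositive} if $\A\x^m\geq0$ whenever $\x\geq\0$;
\item[(iii)] {\bf $k$-locally semi-positive} if all its principal sub-tensors of
dimension at most $k$ are semi-positive.
\end{itemize}
A {\bf witness} for $\A$ is a nonzero $\x\geq\0$ with $(\A\x^{m-1})_i<0$ for all
$i\in\supp\x$.
\end{Definition}

Thus $\A$ is $k$-locally semi-positive if and only if it has no witness with at
most $k$ positive components. The witnesses are exactly the nonzero vectors that
solve TCP $(\q,\A)$ for some $\q>\0$: take $q_i=-(\A\x^{m-1})_i$ on $\supp\x$ and
$q_i$ large elsewhere.

\begin{Lemma}\label{le:SQ} (Song and Qi \cite{SQ,SQ2})
A symmetric tensor is semi-positive if and only if it is copositive. If
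$\A\in T_{m,n}$ is strictly semi-positive, then TCP $(\q,\A)$ is solvable for every
$\q$ and has only the zero solution for $\q\geq\0$.
\end{Lemma}

For $\x\in\Delta_n$ put $h(\x)=\max_{i\in\supp\x}(\A\x^{m-1})_i$, and define
$$\mu(\A)=\min_{\x\in\Delta_n}h(\x),\qquad
\mu_k(\A)=\min_{\x\in\Delta_n,\ |\supp\x|\leq k}h(\x).$$
The minima exist because $h$ is lower semicontinuous. Let $\dist(\A)$ be the
distance in the norm $\|\cdot\|$ from $\A$ to the set of semi-positive tensors.

\begin{Proposition}\label{pr:dist}
A tensor $\A$ is $k$-locally semi-positive if and only if $\mu_k(\A)\geq0$.
Moreover, $\dist(\A)=\max\{0,-\mu(\A)\}$, and $\A+t\J$ is strictly semi-positive for
all $t>\dist(\A)$.
\end{Proposition}

\begin{proof}
The first statement restates the definition. Likewise, $\A$ is (strictly)
semi-positive if and only if $\mu(\A)\geq0$ ($>0$). The rest follows from
$|\mu(\A)-\mu(\mathcal{B})|\leq\|\A-\mathcal{B}\|$ and $\mu(\A+t\J)=\mu(\A)+t$.
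\end{proof}

Next we recall the mutually unbiased bases of Wootters and Fields \cite{WF}. Let
$r=9^j$ with $j\geq1$, and let $\psi$ be a nontrivial additive character of the
field $\mathbb{F}_r$. Its values are cube roots of unity. For $a,b\in\mathbb{F}_r$,
define $\varphi_{a,b}\in\mathbb{C}^r$ by
$$\varphi_{a,b}(\xi)=r^{-1/2}\psi(a\xi^2+b\xi),\qquad \xi\in\mathbb{F}_r.$$
The following facts are standard.

\begin{Lemma}\label{le:MUB}
\begin{itemize}
\item[(i)] For each $a$, the vectors $\varphi_{a,b}$ form an orthonormal basis.
\item[(ii)] If $a\neq a'$, then $\sqrt r\langle\varphi_{a,b},\varphi_{a',b'}\rangle$
is a sixth root of unity.
\item[(iii)] $\sum_{a,b}|\langle\w,\varphi_{a,b}\rangle|^4\leq2\|\w\|^4$ for all
$\w\in\mathbb{C}^r$.
\end{itemize}
\end{Lemma}

\begin{proof}
Part (i) is the orthogonality of characters. After completing the square, the number
in (ii) is a value of $\psi$ times $r^{-1/2}\sum_\xi\psi((a-a')\xi^2)$. This Gauss
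sum has modulus $\sqrt r$, and it is real because $-1$ is a square in
$\mathbb{F}_r$. The left side of (iii) is the sum of
$w(\xi_1)w(\xi_2)\overline{w(\xi_3)w(\xi_4)}$ over the solutions of
$\xi_1+\xi_2=\xi_3+\xi_4$ and $\xi_1^2+\xi_2^2=\xi_3^2+\xi_4^2$. In odd
characteristic these equations say that $(\xi_3,\xi_4)$ is a permutation of
$(\xi_1,\xi_2)$. So the sum is $2\|\w\|^4-\sum_\xi|w(\xi)|^4$.
\end{proof}

\begin{Lemma}\label{le:test}
There is an absolute integer $M\geq2$ with the following property. Let
$r=9^j\geq18M$ and $B\subset\mathbb{F}_r$ with $|B|=9M$. Let $\p_1,\dots,\p_{Mr}$ be
independent copies of $\p=\sqrt r\,\zeta\varphi_{a,b}$, where
$a\in\mathbb{F}_r\setminus B$, $b\in\mathbb{F}_r$ and the cube root of unity $\zeta$
are uniform and independent. Then, with probability at least $1-\exp(-r)$,
\begin{equation}\label{eq:test}
\big|\{i:\re\langle\w,\p_i\rangle\geq\|\w\|/3\}\big|\geq Mr/100
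\quad\mbox{for all }\w\in\mathbb{C}^r.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\|\w\|=1$ and $X=|\langle\w,\p\rangle|^2$. Lemma \ref{le:MUB} gives
$\mathbb{E}X=1$ and $\mathbb{E}X^2\leq2r/(r-9M)\leq4$. By the Paley--Zygmund
inequality, $X\geq1/2$ with probability at least $1/16$. Given $a$ and $b$, one of
the three values of $\zeta$ gives $\re\langle\w,\p\rangle\geq\sqrt X/2$. Hence the
half-space $\re\langle\w,\p\rangle\geq1/3$ has probability at least $1/48$.

The half-spaces of $\mathbb{C}^r=\mathbb{R}^{2r}$ have VC dimension $2r+1\leq3r$. By
the Vapnik--Chervonenkis inequality and Sauer's lemma \cite[Chapters 12, 13]{DGL},
the probability that the empirical frequency of some half-space differs from its
probability by more than $1/100$ is at most
$$8(3M)^{3r}\exp(-Mr/320000).$$
This is at most $\exp(-r)$ for a large absolute $M$. Finally,
$1/48-1/100>1/100$.
\end{proof}

\section{Main results}

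In this section, we first treat general tensors and then symmetric ones. The upper
bound rests on the fact that a support can be halved at a small cost.

\begin{Lemma}\label{le:half}
Let $\A\in T_{m,n}$ with $\|\A\|\leq1$, and put $d=m-1$. If $\x^0\in\Delta_n$ has
$s\geq16$ positive components, then there is $\x\in\Delta_n$ with
$$|\supp\x|\leq s/2\quad\mbox{and}\quad h(\x)\leq h(\x^0)+2000d^2/\sqrt s.$$
\end{Lemma}

\begin{proof}
Passing to a principal sub-tensor, we may assume that $s=n$. Write
$F_i(\x)=(\A\x^{m-1})_i$. On $\Delta_n$ we have
\begin{equation}\label{eq:der}
|F_i|\leq1,\qquad|\partial_jF_i|\leq d,\qquad|\partial_j\partial_lF_i|\leq d(d-1).
\end{equation}
For $\x\in\Delta_n$ and $t>\max_iF_i(\x)$, let
$$\Phi(\x,t)=t+\frac{d^2}{n^2}\sum_{i=1}^n\frac1{t-F_i(\x)}
+\frac{2600d^2}{n^{3/2}}\sum_{j=1}^n\log(1+nx_j).$$
The sublevel sets of $\Phi$ are compact, so $\Phi$ has a minimizer $(\x,t)$. By
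concavity, $\sum_j\log(1+nx^0_j)\leq n\log2$. Therefore
$$h(\x)\leq\Phi(\x,t)\leq\Phi\Big(\x^0,h(\x^0)+\frac d{\sqrt n}\Big)
\leq h(\x^0)+\frac{2d+2600d^2\log2}{\sqrt n},$$
which gives the required bound on $h(\x)$.

Suppose that $|\supp\x|>n/2$. Since $\partial_t\Phi=0$, the positive numbers
$\pi_i=d^2n^{-2}(t-F_i(\x))^{-2}$ have sum $1$. Let
$$I=\{i:\pi_i>16/n\},\qquad K=\{j:0<x_j\leq8/n\}.$$
Then $|I|<n/16$ and $|K|>3n/8$. So the space
$$V=\{\z:\supp\z\subset K,\ \e^\top\z=0,\ \nabla F_i(\x)^\top\z=0
\mbox{ for }i\in I\}$$
has dimension at least $n/4$. For a unit vector $\z\in V$, the point $\x+\tau\z$
lies in $\Delta_n$ when $|\tau|$ is small. Hence the second derivative of $\Phi$
along $\z$ is nonnegative. With $H=\sum_i\pi_i\nabla^2F_i(\x)$, this says that
$$2600d^2\sqrt n\sum_{j\in K}\frac{z_j^2}{(1+nx_j)^2}\leq\z^\top H\z
+\sum_{i\notin I}\frac{2\pi_i}{t-F_i(\x)}\big(\nabla F_i(\x)^\top\z\big)^2.$$
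For $i\notin I$ we have $(t-F_i(\x))^{-1}=n\sqrt{\pi_i}/d\leq4\sqrt n/d$. Thus
\begin{equation}\label{eq:second}
\frac{2600}{81}d^2\sqrt n\leq\z^\top H\z
+\frac{8\sqrt n}{d}\sum_i\pi_i\big(\nabla F_i(\x)^\top\z\big)^2.
\end{equation}
Average (\ref{eq:second}) over an orthonormal basis of $V$. By (\ref{eq:der}) and
the Cauchy--Schwarz inequality for the Frobenius norm, the average of
$\z^\top H\z$ is at most $\|H\|_F/\sqrt{\dim V}\leq2d(d-1)\sqrt n$. The average of
$(\nabla F_i(\x)^\top\z)^2$ is at most $nd^2/\dim V\leq4d^2$. We obtain
$$\frac{2600}{81}d^2\leq2d(d-1)+32d\leq32d^2,$$
which is false. Hence $|\supp\x|\leq n/2$.
\end{proof}

\begin{Theorem}\label{th:upper}
For all $m\geq2$, $k\geq1$ and $\A\in T_{m,n}$,
$$\mu(\A)\leq\mu_k(\A)\leq\mu(\A)+\frac{7000(m-1)^2}{\sqrt k}\|\A\|.$$
In particular, $\rho_m(k)\leq7000(m-1)^2/\sqrt k$.
\end{Theorem}

\begin{proof}
By scaling, we may assume that $\|\A\|=1$. If $k<16$, it suffices to note that
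$|h|\leq1$. Otherwise, start from a minimizer of $h$ and apply Lemma \ref{le:half}
until at most $k$ positive components remain. Read backwards, the support sizes to
which the lemma is applied exceed $k,2k,4k,\dots$. So $h$ increases by at most
$$\frac{2000(m-1)^2}{\sqrt k}\sum_{j\geq0}2^{-j/2}\leq\frac{7000(m-1)^2}{\sqrt k}.$$
The bound on $\rho_m(k)$ follows from Proposition \ref{pr:dist}.
\end{proof}

We turn to the lower bound. A tensor of order three is specified by attaching to
each variable $x_i$ a quadratic form $(\A\x^2)_i$, which we call its row. If the
columns of $W$ are distinct vectors $\varphi_{a,b}$, then the form
$\sqrt r(\|\z\|^2-\|W\z\|^2)$ has bounded coefficients, and yet it equals
$\sqrt r\|\z\|^2$ on the kernel of $W$. One such row can force a whole block of
variables to be nearly uniform, provided that other rows keep $W\z$ small. But a
row constrains a witness only when its own variable is positive. We therefore use a
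chain of growing blocks, in which each block supplies the rows that control the
next.

Fix $M$ as in Lemma \ref{le:test}. Let $j_0$ be the least integer with
$9^{j_0}\geq18M$, and put
$$\kappa=\frac1{400M},\qquad n_j=M9^j,\qquad\delta_j=\kappa3^{-j}.$$
Let $L\geq j_0$. For $j_0\leq j\leq L$, choose $B_j\subset\mathbb{F}_{9^j}$ of size
$9M$ and vectors $\p^j_1,\dots,\p^j_{n_j}$ as in Lemma \ref{le:test} which satisfy
(\ref{eq:test}). For $j<L$, let $W_{j+1}$ be the matrix whose $n_{j+1}$ columns are
the vectors $\varphi_{a,b}$ with $a\in B_j$ and $b\in\mathbb{F}_{9^j}$. Put
$W_{j_0}=0$.

The variables of the {\bf chain} are scalars $y_j$ and vectors
$\vv^j\in\mathbb{R}^{n_j}$, for $j_0\leq j\leq L$. Write $s_j=\e^\top\vv^j$ and
$\z^j=\vv^j-(s_j/n_j)\e$. We attach the following rows:
\begin{align}
\mbox{to }y_j:&\quad3^{j-1}\big(\|\z^j\|^2-\|W_j\z^j\|^2\big)-\delta_js_j^2,
&&j_0\leq j\leq L,\label{eq:rowy}\\
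\mbox{to }v^j_i:&\quad y_{j+1}\big(\re\langle W_{j+1}\z^{j+1},\p^j_i\rangle
-\delta_{j+1}s_{j+1}\big),&&j_0\leq j<L.\label{eq:rowv}
\end{align}
The rows of $\vv^L$ will be chosen later.

\begin{Lemma}\label{le:chain}
\begin{itemize}
\item[(i)] The coefficients of (\ref{eq:rowy}) and (\ref{eq:rowv}) are rational and
bounded by an absolute constant.
\item[(ii)] At the point $y_j=3^{(j-L)/2}$, $\vv^j=(y_j/n_j)\e$, all these rows
equal $-\kappa3^{-L}$. Also $y_{j_0}^2\geq3^{-L}$, and the sum of all variables is
less than $5$.
\item[(iii)] Let the variables be nonnegative, and let each row (\ref{eq:rowy}) or
(\ref{eq:rowv}) attached to a positive variable be negative. If some variable is
positive, then $\vv^L\neq\0$. If $y_{j_0}>0$, then for every $j$ we have $y_j>0$,
and fewer than $n_j/100$ components of $\vv^j$ vanish.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) By Lemma \ref{le:MUB}, the entries of $3^{j-1}(I-\re W_j^*W_j)$ for $j>j_0$
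belong to $\{0,\pm\frac12,\pm1\}$. So do the coefficients of
$\z\mapsto\re\langle W_{j+1}\z,\p^j_i\rangle$, because $\p^j_i$ comes from a basis
with $a\notin B_j$. Substituting $\z^j=\vv^j-(s_j/n_j)\e$ multiplies these bounds by
at most $4$ and $2$, respectively. The row of $y_{j_0}$ is a fixed rational form.

(ii) Here $\z^j=\0$ and $s_j=y_j$, and $\delta_jy_j^2=\kappa3^{-L}$ for all $j$. The
sum of the variables is at most $2/(1-3^{-1/2})<5$.

(iii) If $y_j>0$, then (\ref{eq:rowy}) is negative, so $\vv^j\neq\0$. If
$\vv^j\neq\0$ and $j<L$, then some row (\ref{eq:rowv}) is negative, so $y_{j+1}>0$.
This proves the first claim. It also shows that all $y_j$ and $s_j$ are positive
when $y_{j_0}>0$. In that case we prove by induction that
\begin{equation}\label{eq:ind}
\|W_j\z^j\|\leq3\delta_js_j.
\end{equation}
This is trivial for $j=j_0$. If it holds for $j$, then the negativity of
(\ref{eq:rowy}) gives
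$$\|\z^j\|^2<(3^{1-j}\delta_j+9\delta_j^2)s_j^2\leq4\kappa9^{-j}s_j^2
=\frac{s_j^2}{100n_j}.$$
Each zero component of $\vv^j$ contributes $s_j^2/n_j^2$ to $\|\z^j\|^2$. Hence
there are fewer than $n_j/100$ of them. If $j<L$, then (\ref{eq:test}) now provides
an index $i$ with
$$v^j_i>0\quad\mbox{and}\quad
\re\langle W_{j+1}\z^{j+1},\p^j_i\rangle\geq\|W_{j+1}\z^{j+1}\|/3.$$
The row of $v^j_i$ is negative, which gives (\ref{eq:ind}) for $j+1$.
\end{proof}

\begin{Theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. For all $m\geq3$
and $k\geq1$, there are $n$ with $k\leq0.99n\leq Ck$ and $\A\in T_{m,n}$ with
$\|\A\|\leq1$ such that
\begin{itemize}
\item[(i)] every principal sub-tensor of $\A$ of dimension at most $0.99n$ is
semi-positive;
\item[(ii)] $\dist(\A)\geq c/\sqrt k$.
\end{itemize}
In particular, $\rho_m(k)\geq c/\sqrt k$.
\end{Theorem}

\begin{proof}
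First let $m=3$. Take the least $L\geq j_0$ with $9^L\geq k$, so that
$9^L\leq9^{j_0}k$. The number $n$ of variables of the chain satisfies
$M9^L\leq n\leq2M9^L$. Attach the row $-y_{j_0}^2$ to every component of $\vv^L$.
This defines a tensor $\mathcal{B}\in T_{3,n}$ whose norm is at most an absolute
constant $C_0$.

Apply Lemma \ref{le:chain}(iii) to a witness for $\mathcal{B}$. It has
$\vv^L\neq\0$, so $y_{j_0}>0$, and so more than $0.99n$ of its components are
positive. This proves (i) for $\mathcal{B}$. At the point in Lemma
\ref{le:chain}(ii), every row is at most $-\kappa3^{-L}$. Scaling this point into
$\Delta_n$ gives
$$\mu(\mathcal{B})\leq-\frac{\kappa3^{-L}}{25}
\leq-\frac{\kappa3^{-j_0}}{25\sqrt k}.$$
Thus $\A=\mathcal{B}/C_0$ has both properties.

For $m>3$, use the tensor with entries $a_{i_1\cdots i_m}=a_{i_1i_2i_3}$. This
multiplies each row by $(\e^\top\x)^{m-3}$ and changes neither the norm nor the
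function $h$.
\end{proof}

For symmetric tensors, semi-positivity is a condition on a single form, and the
sampling argument of \cite{N03,KLP} gives the exact value.

\begin{Theorem}\label{th:sym}
Let $k\geq m\geq2$ and $p_k=k(k-1)\cdots(k-m+1)/k^m$. Then
$$\sigma_m(k)=\min\{1,\ 1/p_k-1\}.$$
\end{Theorem}

\begin{proof}
Let $\A$ be symmetric with $\|\A\|\leq1$, and let $\x\in\Delta_n$. Draw $k$
independent indices with distribution $\x$, and let $\hat\x$ be their empirical
distribution. Then $\A\hat\x^m$ is an average of $k^m$ entries of $\A$. A fraction
$p_k$ of them use $m$ different draws and have expectation $\A\x^m$. Hence
\begin{equation}\label{eq:sample}
\mathbb{E}\,\A\hat\x^m\leq p_k\A\x^m+1-p_k.
\end{equation}
If $\A$ is $k$-locally semi-positive, then $\A\hat\x^m\geq0$ by Lemma \ref{le:SQ}.
So $h(\x)\geq\A\x^m\geq-t$, where $t=\min\{1,1/p_k-1\}$.

Conversely, let $a_{i_1\cdots i_m}=-t$ when the indices are pairwise distinct, and
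let all other entries be $1$. On $\Delta_n$ we have $\A\x^m=1-(1+t)m!\,e_m(\x)$,
where $e_m$ is the elementary symmetric polynomial. If $|\supp\x|\leq k$, then
Maclaurin's inequality gives $m!\,e_m(\x)\leq p_k$, so $\A\x^m\geq0$. Thus $\A$ is
$k$-locally semi-positive. On the other hand, $h(\e/n)=1-(1+t)p_n$, which tends to
$-t$ as $n\to\infty$.
\end{proof}

Next we show that the gap between Theorems \ref{th:lower} and \ref{th:sym} is not
peculiar to methods that inspect principal sub-tensors. Fix $m$. The
{\bf approximate test} receives a rational $\A\in T_{m,n}$ with $\|\A\|\leq1$ and a
rational $\varepsilon\in(0,1)$. It must accept if $\A$ is semi-positive and reject
if $\dist(\A)>\varepsilon$. Running times are stated up to a polynomial factor in the
input length.

The randomized exponential time hypothesis says that no bounded-error randomized
algorithm decides the satisfiability of 3-CNF formulas with $N$ clauses in time
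$2^{o(N)}$; see \cite{IPZ}. Write $\alpha(\Gamma)$ for the independence number of a
graph $\Gamma$. We use two known results.
\begin{itemize}
\item[(a)] (Dinur's nearly linear PCP theorem \cite{Din}, with the reductions of
\cite{PY}.) There are an integer $D$, a rational $\gamma\in(0,1)$ and a
polynomial-time algorithm which turns a 3-CNF formula with $N$ clauses into a graph
$\Gamma$ and an integer $\ell$, as follows. The graph has
$\nu\leq N(\log N)^{O(1)}$ vertices and maximum degree at most $D$, and
$\nu/3\leq\ell\leq\nu$. If the formula is satisfiable, then
$\alpha(\Gamma)\geq\ell$. Otherwise $\alpha(\Gamma)\leq(1-\gamma)\ell$.
\item[(b)] (Motzkin and Straus \cite{MS}.) If $Q$ is the identity matrix plus the
adjacency matrix of $\Gamma$, then
$\min_{\vv\in\Delta_\nu}\vv^\top Q\vv=1/\alpha(\Gamma)$.
\end{itemize}

\begin{Theorem}\label{th:alg}
Let $m\geq3$ be fixed.
\begin{itemize}
\item[(i)] The approximate test can be solved deterministically in time
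$(n/\varepsilon)^{O(\varepsilon^{-2})}$, and in time $n^{O(1/\varepsilon)}$ for
symmetric tensors.
\item[(ii)] Under the randomized exponential time hypothesis, no bounded-error
randomized algorithm solves it in time $(n/\varepsilon)^{O(\varepsilon^{-\theta})}$
with $0<\theta<2$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) Suppose that $\dist(\A)>\varepsilon$. By Theorem \ref{th:upper}, for a suitable
$k=O(\varepsilon^{-2})$ there is $\x\in\Delta_n$ with $|\supp\x|\leq k$ and
$h(\x)<-\varepsilon/2$. Put $b=\lceil2(m-1)k/\varepsilon\rceil$. Round the components
of $\x$ up or down to multiples of $1/b$, keeping the sum and the zeros. By
(\ref{eq:der}), each row changes by at most $(m-1)k/b\leq\varepsilon/2$, so the
result is a witness. It is enough to search the at most $(n(b+1))^k$ such vectors.

If $\A$ is symmetric, take $\x\in\Delta_n$ with $\A\x^m<-\varepsilon$. For a
suitable $k=O(1/\varepsilon)$, the right side of (\ref{eq:sample}) is negative. So
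one of the at most $n^k$ vectors $\hat\x$ shows that $\A$ is not copositive, and
Lemma \ref{le:SQ} applies.

(ii) As in Theorem \ref{th:lower}, it suffices to treat $m=3$. Take $\Gamma$ and
$\ell$ from (a). Graphs of bounded size can be handled directly, so assume that
$\nu\geq9^{j_0}$. Let $r=9^L$ be the least power of $9$ with $r\geq\nu$. Then
$r/27\leq\ell\leq r$. Build the chain up to level $L$ with random vectors $\p^j_i$.
By Lemma \ref{le:test}, (\ref{eq:test}) holds at all levels with probability at
least $0.99$. We assume that it does.

Choose distinct $a,a'\in B_L$. Let $W$ have $\nu$ distinct columns of the form
$\varphi_{a,b}$, so that $W^*W=I$. Let $U$ have the $3r$ columns
$\zeta\varphi_{a',b}$ with $\zeta^3=1$ and $b\in\mathbb{F}_r$. Add new variables
$y\in\mathbb{R}$, $\vv\in\mathbb{R}^\nu$ and $\uu\in\mathbb{R}^{3r}$, and put
$$s=\e^\top\vv,\qquad\w=W\vv+U\uu,\qquad\eta=\frac{\gamma}{6(D+1)}.$$
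Attach the remaining rows as follows:
\begin{align}
\mbox{to }v^L_i:&\quad y\big(\re\langle\w,\p^L_i\rangle-\eta s/\sqrt r\big),
\label{eq:top}\\
\mbox{to }y:&\quad-\sqrt r\,\re\langle U\uu,WQ\vv\rangle
-(1+\gamma/2)\sqrt r\,s^2/\ell,\label{eq:graph}\\
\mbox{to each }v_i\mbox{ and }u_i:&\quad-y_{j_0}^2.\notag
\end{align}
We obtain $\mathcal{B}\in T_{3,n}$ with $n=O(r)$. By Lemma \ref{le:MUB}(ii) and the
degree bound, its entries are rational, computable in polynomial time and bounded
by an absolute integer $C_1$. Since $W^*W=I$, the row (\ref{eq:graph}) equals
\begin{equation}\label{eq:graph2}
\sqrt r\big(\vv^\top Q\vv-\re\langle\w,WQ\vv\rangle-(1+\gamma/2)s^2/\ell\big).
\end{equation}

Suppose that $\alpha(\Gamma)\geq\ell$. Give the chain the values in Lemma
\ref{le:chain}(ii). Let $y=1$, and let $\vv\in\Delta_\nu$ be uniform on an
independent set of size $\ell$. Any complex number $\lambda$ is a nonnegative
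combination of the cube roots of unity with total weight at most $2|\lambda|$.
Expanding $-W\vv$ in the basis $(\varphi_{a',b})_b$, we find $\uu\geq\0$ with
$$\w=\0\quad\mbox{and}\quad\e^\top\uu\leq2\sqrt r\|\vv\|=2\sqrt{r/\ell}<11.$$
Now (\ref{eq:top}) equals $-\eta/\sqrt r$, and (\ref{eq:graph2}) equals
$-\gamma\sqrt r/(2\ell)\leq-\eta/\sqrt r$. All other rows are at most
$-\kappa/\sqrt r$, and the variables have sum less than $18$. Hence
$$\dist(\mathcal{B}/C_1)>\varepsilon:=\frac{\min\{\kappa,\eta\}}{324C_1\sqrt r}.$$

Suppose next that $\alpha(\Gamma)\leq(1-\gamma)\ell$ and that $\mathcal{B}$ has a
witness. If a variable of the chain is positive, then $\vv^L\neq\0$, and so $y>0$ by
(\ref{eq:top}). If $y>0$, then $\vv\neq\0$ by (\ref{eq:graph}). If $\vv$ or $\uu$ is
nonzero, then $y_{j_0}>0$. Thus $y_{j_0}$, $y$ and $s$ are all positive, and we may
scale the witness so that $s=1$. By Lemma \ref{le:chain}(iii) and (\ref{eq:test}),
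some $i$ has $v^L_i>0$ and $\re\langle\w,\p^L_i\rangle\geq\|\w\|/3$. Then
(\ref{eq:top}) gives $\|\w\|<3\eta/\sqrt r$.

Put $X=\vv^\top Q\vv$. Since $X\geq\|\vv\|^2\geq1/r$, we have
$$|\langle\w,WQ\vv\rangle|\leq\frac{3\eta(D+1)\|\vv\|}{\sqrt r}\leq\frac\gamma2X.$$
As (\ref{eq:graph2}) is negative, $(1-\gamma/2)X<(1+\gamma/2)/\ell$. By (b), also
$X\geq1/((1-\gamma)\ell)$. Together these give
$1-\gamma/2<(1+\gamma/2)(1-\gamma)$, which is false. So $\mathcal{B}$ is
semi-positive.

The approximate test for $\mathcal{B}/C_1$ and $\varepsilon$ therefore decides the
formula. An algorithm as in (ii) would take time $\exp(O(r^{\theta/2}\log r))$. This
is $2^{o(N)}$, because $r\leq N(\log N)^{O(1)}$.
\end{proof}

Finally, we state what the local condition gives for the complementarity problem.

\begin{Corollary}
Let $\A\in T_{m,n}$ with $\|\A\|\leq1$. Suppose that, for every $\q>\0$, the TCP
$(\q,\A)$ has no nonzero solution with at most $k$ positive components. If
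$t>7000(m-1)^2/\sqrt k$, then TCP $(\q,\A+t\J)$ has only the zero solution for every
$\q\geq\0$ and is solvable for every $\q\in\mathbb{R}^n$. For $m\geq3$, the
uniqueness statement can fail for every $t<c/\sqrt k$.
\end{Corollary}

\begin{proof}
The hypothesis says that $\A$ is $k$-locally semi-positive. Apply Theorem
\ref{th:upper}, Proposition \ref{pr:dist} and Lemma \ref{le:SQ}. For the tensor in
Theorem \ref{th:lower} and $t<c/\sqrt k$, we have $\mu(\A+t\J)<0$, so $\A+t\J$ has a
witness.
\end{proof}

\end{document}
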